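# Global convergence of the BFGS method with monotone exact line searches for analytic and generic coercive functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unmodified BFGS method on nonconvex functions of any number of variables, with no assumption on the matrices it generates. Each step descends along the search line to a point where the directional derivative vanishes, for example the first local minimizer. We prove two results. If the objective is real analytic and the initial level set is bounded, every run stops at a stationary point or satisfies $\liminf\|g_k\|=0$. For a generic coercive $C^2$ function, in the sense of Baire category, every run from almost every starting point converges to a nondegenerate local minimizer. By Dixon's theorem, both results also hold for the DFP method and all positive definite updates of the Broyden class.

**Keywords:** Unconstrained optimization; Quasi-Newton method; Global convergence; Saddle point; Analytic function; Generic property

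## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $n\ge2$ and $f$ is twice continuously differentiable but need not be convex. Our notation is as follows:

- $\|\cdot\|$ is the Euclidean norm, $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$.
- $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.
- $B_k$ is a positive definite Hessian approximation, and $H_k=B_k^{-1}$.
- $c$ and $C$ are positive constants, independent of $k$, that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

Convergence theorems for (1) commonly assume that the matrices $B_k$ behave well. Ahookhosh and Amini [1], for instance, combined the adaptive trust region radius of Shi and Guo [2] with a nonmonotone acceptance test. Their first order analysis assumes that $B_k$ is bounded, and their second order statement takes $B_k=\nabla^2f(x_k)$. They present second order convergence as an advantage over quasi-Newton methods. Their computations, however, use the BFGS formula

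$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}, \tag{2}$$

which guarantees neither assumption. This raises two questions about the direction $-B_k^{-1}g_k$ that they use. Does it lead to stationary points when nothing is assumed about $B_k$? Does it lead to minimizers, although a positive definite matrix cannot represent negative curvature?

The first question has a long history [3]. Powell [4] proved convergence of the DFP method with exact line searches on uniformly convex functions. Dixon [5] showed that, with such searches, the members of the Broyden class generate the same points. Inexact searches on convex functions were treated in [6,7]. Without convexity, Pu and Yu [8] proved for exact searches that the limit is stationary if the iterates converge. Powell [9] proved $\liminf\|g_k\|=0$ for two variables, when the level sets are bounded and each search finds the first local minimizer.

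On the other hand, Dai [10] and Mascarenhas [11] constructed nonconvergent runs; see also [12]. Two later examples are convex along every search line. Dai's example [13] is a polynomial without bounded level sets. That of Mascarenhas [14] has bounded level sets but is not analytic. General convergence theorems have therefore been proved for modified updates, as in [15]. The theory of descent methods for analytic functions [16] does not apply, since it relies on an angle condition.

As for the second question, gradient descent avoids strict saddle points from almost every start, both with small constant steps [17] and with a modified backtracking search [18]. These proofs use the stable manifold theorem, whereas the BFGS map is singular at stationary points.

In this paper we answer both questions for exact line searches along which $f$ does not increase.

1. If $f$ is real analytic and the initial level set is bounded, every infinite run has $\liminf\|g_k\|=0$ (Theorem 3.4). This gives the conclusion of [9] in every dimension, in particular for all coercive polynomials. By [13,14], neither hypothesis can be dropped.
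2. For a dense $G_\delta$ set of coercive functions in the uniform $C^2$ topology, every run from almost every start converges to a nondegenerate local minimizer (Theorem 5.5).

To our knowledge, neither statement was known. The second extends to sufficiently accurate inexact searches, with arbitrarily small failure probability. We make no claim about general Wolfe searches or the trust region acceptance test of [1].

Section 2 states the algorithm and its basic identities. Section 3 proves first order convergence. Section 4 analyzes runs that approach a class of saddle points, and Section 5 uses this analysis to prove second order convergence. Section 6 concludes.

## 2. The algorithm

**Algorithm 2.1** (BFGS with a monotone line search).

Step 1. Choose $x_0$, a symmetric positive definite $B_0$ and $\sigma\in[0,1/2]$. Set $k=0$.

Step 2. If $g_k=0$, stop. Otherwise set $d_k=-H_kg_k$.

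Step 3. Choose $\alpha_k>0$ and $x_{k+1}=x_k+\alpha_kd_k$ such that $f$ is nonincreasing on the segment from $x_k$ to $x_{k+1}$ and $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

Step 4. Compute $B_{k+1}$ by (2), increase $k$ by one and return to Step 2.

**Unless stated otherwise, $\sigma=0$.** A *run* is any sequence produced by the algorithm. It is infinite or ends at a stationary point. Its *path* is the union of its segments. We use the following assumptions.

**(H1)** The level set $\mathcal L=\{x:f(x)\le f_0\}$ is bounded.

**(H2)** $f$ is real analytic on a neighborhood of $\mathcal L$.

**Remark 2.1.** Under (H1), the first local minimizer along $d_k$ satisfies Step 3. Every path lies in $\mathcal L$. Moreover $s_k^Ty_k>0$, so all $B_k$ are positive definite. We write $L$ for a bound on $\|\nabla^2f\|$ over $\mathcal L$.

**Remark 2.2.** Dixon's theorem [5] states that, when $g_{k+1}^Ts_k=0$ for all $k$, replacing (2) by other positive definite members of the Broyden class changes only the lengths of the directions $d_k$. Our results on the iterates for $\sigma=0$ therefore apply to all these methods.

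Put

$$\gamma_k=g_k^TH_kg_k,\qquad \tau_k=s_k^Ty_k,\qquad \pi_k=d_k/\gamma_k .$$

Then $g_k^T\pi_k=-1$, $g_{k+1}^T\pi_k=0$, $\tau_k=\alpha_k\gamma_k$ and $s_k=\tau_k\pi_k$. By the Cauchy–Schwarz inequality, the matrices

$$\tilde B_k=B_k-g_kg_k^T/\gamma_k,\qquad \tilde H_k=H_k-\gamma_k\pi_k\pi_k^T$$

are positive semidefinite. We define a potential, a gain and a loss by

$$V_k=3+\operatorname{tr}\tilde B_k+\operatorname{tr}\tilde H_k,\qquad G_k=\frac{\|s_k\|^2+\|y_k\|^2}{\tau_k},\qquad D_k=\frac{\|g_k\|^2}{\gamma_k}+\gamma_k\|\pi_k-\pi_{k-1}\|^2 .$$

Let $V_k^+=V_k+G_k$ and $M_k=\max_{i\le k}V_i^+$. Directly from the definitions,

$$G_k\le(1+L^2)\|s_k\|\|\pi_k\|,\qquad \|\pi_k-\pi_{k-1}\|\le\frac{D_k}{2\|g_k\|},\qquad \frac1{\gamma_k}\le\frac{D_k}{\|g_k\|^2}. \tag{3}$$

The use of traces and determinants below follows Powell [4,6]; compare also [8].

**Lemma 2.1.** *Under (H1), $f_k-f_{k+1}\ge 1/(2L\|\pi_k\|^2)$.*

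**Proof.** The slope of $f$ in the unit search direction starts at $-1/\|\pi_k\|$ and increases at rate at most $L$. The step therefore has length at least $1/(L\|\pi_k\|)$. Integrate over this length, and use monotonicity on the rest of the segment. □

**Lemma 2.2.** *The following relations hold whenever their terms are defined.*

*(a) $V_{k+1}=V_k^+-D_{k+1}$.*

*(b) $y_k^TH_ky_k=\gamma_k+\gamma_{k+1}$ and $y_k^T(\pi_{k+1}-\pi_k)=-1$.*

*(c) $\det B_{k+1}=\det B_k/\alpha_k$, $\operatorname{tr}B_{k+1}\le V_k^+$, and $(V_k^+)^{-n}\le\det B_{k+1}\le(V_k^+)^n$.*

*(d) $2\|\pi_k\|\|g_k\|\le V_k-1$.*

**Proof.** We omit the index $k$. The inverse form of (2) is $H_{k+1}=(I-\pi y^T)H(I-y\pi^T)+\tau\pi\pi^T$. Since $y^T\pi=1$, we may replace $H$ by $\tilde H$ in it. As $\tilde Hg=0$, the vector $h=\tilde Hy$ equals $\tilde Hg_{k+1}$, and

$$H_{k+1}=\tilde H-\pi h^T-h\pi^T+(y^Th+\tau)\pi\pi^T. \tag{4}$$

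Multiplying by $g_{k+1}$ gives $\gamma_{k+1}=y^Th$ and $\pi_{k+1}=\pi-h/\gamma_{k+1}$. This proves (b). It also gives, together with (2),

$$\tilde H_{k+1}=\tilde H+\frac{ss^T}{\tau}-\frac{hh^T}{\gamma_{k+1}},\qquad B_{k+1}=\tilde B+\frac{yy^T}{\tau}.$$

Taking traces proves (a) and the upper bounds in (c).

The determinant formula for (2) is $\det B_{k+1}=\tau\det B/(s^TBs)=\det B/\alpha$. The positive definite matrix $\tilde H+ss^T/\tau=H+(\tau-\gamma)\pi\pi^T$ has determinant $\alpha\det H=1/\det B_{k+1}$ and trace at most $V^+$. This completes (c).

For (d), put $u=\pi/\|\pi\|$, $v=g/\|g\|$, $u'=u+\|\pi\|g$ and $v'=v+\|g\|\pi$. Expanding, we obtain

$$2(u^Tv+\|\pi\|\|g\|)=2u'^Tv'\le u'^THu'+v'^TBv'=u^T\tilde Hu+v^T\tilde Bv\le V-3 .$$

Since $u^Tv\ge-1$, the result follows. □

## 3. Convergence analysis

In this section (H1) and (H2) hold. The restrictions of $f$ and $g$ to $\mathcal L$ are then globally subanalytic, a property we abbreviate to *definable*. We use the following facts [19].

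- Sets described by first order formulas in definable data are definable.
- In a definable family of sets, the number of connected components is uniformly bounded. Any two points of a component are joined in it by a piecewise $C^1$ path.
- (Łojasiewicz inequality.) Let $\phi,\psi$ be continuous definable functions on a compact definable set, with $\phi=0$ wherever $\psi=0$. Then $|\phi|^\nu\le C|\psi|$ for some $\nu>0$.

**Lemma 3.1.** *There is $p>0$ such that $f_k-f_{k+1}\ge c\|s_k\|^p$. In particular, $s_k\to0$ along every infinite run.*

**Proof.** The pairs $(x,x')$ such that the segment from $x$ to $x'$ lies in $\mathcal L$ and $f$ is nonincreasing on it form a compact definable set. If $f(x)=f(x')$ for such a pair, then $f$ is constant on the segment. If also $x\ne x'$, analytic continuation makes $f$ constant on the whole line, contrary to (H1). The Łojasiewicz inequality now applies. □

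The next lemma is in the spirit of Yomdin's quantitative Sard theorem [20].

**Lemma 3.2.** *There are an integer $N\ge1$ and $\nu>0$ such that all $z_0,\dots,z_N\in\mathcal L$ satisfy*

$$\min_{i<j}|f(z_i)-f(z_j)|^\nu\le C\max_{0\le i\le N,\ 0\le j<N}|g(z_i)^T(z_{j+1}-z_j)| .$$

**Proof.** For an affine subspace $S$, let $Z_S$ be the set of points of $\mathcal L\cap S$ where $g$ is orthogonal to the directions of $S$. These sets form a definable family. Let $N$ bound their numbers of components. The function $f$ is constant on each component, since its derivative vanishes along paths in $Z_S$.

If the right side of the inequality is zero, all $z_i$ lie in $Z_S$, where $S$ is their affine hull. Two of them share a component, so the left side is zero too. Apply the Łojasiewicz inequality on $\mathcal L^{N+1}$. □

The main estimate says that $\pi_k$ cannot stay large and nearly constant for many iterations without either a loss or a decrease of $f$.

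**Lemma 3.3.** *There is a constant $J_0$ with the following property. Let $0<\ell\le1$, let $k\ge J\ge J_0\log(2/\ell)$ be integers, and put $I=\{k-J+1,\dots,k\}$. If $\|s_i\|\le\ell$ for all $i\in I$, then*

$$\|\pi_k\|\le4\sum_{i\in I}\Big(\|\pi_i-\pi_{i-1}\|+\frac{\ell}{\gamma_i}\Big)+M_k^{1/2}\,(f_{k-J+1}-f_{k+1}). \tag{5}$$

**Proof.** Put $\Pi=\|\pi_k\|$ and $M=M_k$. We may suppose that $\Pi$ exceeds the first term on the right of (5). Then, for $i\in I$,

$$\|\pi_i\|\ge\tfrac34\Pi,\qquad \gamma_i\ge\frac{4\ell}{\Pi},\qquad \alpha_i=\frac{\|s_i\|}{\gamma_i\|\pi_i\|}\le\frac13 .$$

Lemma 2.2(c) gives

$$M^{-2n}\le\prod_{i\in I}\alpha_i\le3^{-J}. \tag{6}$$

The set $I$ contains $b=\lfloor J/(N+1)\rfloor$ disjoint blocks of $N+1$ consecutive indices. By (6), in one block every $\alpha_i$ is at least $\theta=M^{-2n/b}$. In particular $\theta\le1/3$. Put $\omega=\theta\ell/2$. Since (6) also gives $M\ge(2/\ell)^{J_0/(2n)}$, we have

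$$M^{-\delta}\le\omega\le\tfrac16,\qquad\text{where }\delta=\frac{2n}b+\frac{2n}{J_0}. \tag{7}$$

For indices $i$ in this block,

$$\|s_i\|=\alpha_i\gamma_i\|\pi_i\|\ge\omega,\qquad \frac{4\ell}{\Pi}\le\gamma_i\le\frac{4\ell}{3\theta\Pi}.$$

For two consecutive indices of the block, (2) and Lemma 2.2(b) give

$$B_{i+1}\preceq\Big(1+\frac{\gamma_i+\gamma_{i+1}}{\alpha_i\gamma_i}\Big)B_i\preceq\theta^{-2}B_i .$$

Because $\det B_{i+1}\ge\det B_i$, the eigenvalues of $B_i^{-1}B_{i+1}$ lie in $[\theta^{2n},\theta^{-2}]$. Hence $B_i\preceq\theta^{-2nN}B_j$ for all $i,j$ in the block, and

$$|g_i^Ts_j|\le\gamma_i^{1/2}(s_j^TB_is_j)^{1/2}\le\theta^{-nN}\alpha_j(\gamma_i\gamma_j)^{1/2}\le\frac{\omega^{-nN-1}}{\Pi}.$$

By Lemma 3.1, the values of $f$ at the $N+1$ iterates of the block differ pairwise by at least $c\omega^p$. Lemma 3.2 therefore yields $\Pi\le C\omega^{-p\nu-nN-1}$. We also have $f_{k-J+1}-f_{k+1}\ge c\omega^p$. As $\omega\le1/6$, the constants can be absorbed into a power of $\omega$, so

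$$\Pi\le\omega^{-q}(f_{k-J+1}-f_{k+1}),$$

where $q$ depends only on $f$ and $\mathcal L$. Choose $J_0$ so large that $q\delta\le1/2$. Then (7) gives (5). □

**Theorem 3.4.** *Suppose that (H1) and (H2) hold and $\sigma=0$. For every positive definite $B_0$, every run of Algorithm 2.1 either stops at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

**Proof.** Suppose that the run is infinite and $\|g_k\|\ge\epsilon>0$ for all $k$. Apply Lemma 3.3 with $\ell=1$ and $J=\lceil J_0\log2\rceil$. Since $s_k\to0$, relations (3) and (5) give, for all large $k$,

$$G_k\le\frac1J\sum_{i=k-J+1}^kD_i+M_k^{1/2}(f_{k-J+1}-f_{k+1}).$$

Now sum the identities $V_k^+=V_{k-1}^+-D_k+G_k$. Each $D_i$ occurs in at most $J$ of the bounds above, so

$$V_k^+\le C+J\,(f_0-\min f)\,M_k^{1/2}\qquad\text{for all }k .$$

Thus $M_k\le C+CM_k^{1/2}$, and $M_k$ is bounded. By Lemma 2.2(d), $\pi_k$ is bounded. By Lemma 2.1, $f$ then decreases by a fixed amount at every iteration, which contradicts (H1). □

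Consequently every stopping test $\|g_k\|\le\epsilon$ with $\epsilon>0$ is eventually met, and $\lim f_k$ is a critical value. If all stationary points in $\mathcal L$ are global minimizers, then $f_k\to\min f$.

## 4. Convergence rate analysis

Theorem 3.4 allows a run to return to a saddle point infinitely often with unbounded matrices. We now exclude this for a class of saddle points that is sufficient for Section 5.

**(H3)** The point $x^*\in\mathcal L$ is the only stationary point with value $f(x^*)$. The matrix $A=\nabla^2f(x^*)$ is nonsingular, the third derivative of $f$ vanishes at $x^*$, and $\nabla^4f(x^*)[u]^4<0$ for all $u\ne0$.

**Theorem 4.1.** *Suppose that (H1)–(H3) hold and that an infinite run satisfies $f_k\to f(x^*)$. Then $V_k^+$, $B_k$ and $B_k^{-1}$ are bounded, and $x_k\to x^*$ Q-superlinearly. Moreover $f_k-f(x^*)\asymp\|x_k-x^*\|^2$, and $s_k^TAs_k\ge c\|s_k\|^2$ for large $k$.*

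**Proof.** The algorithm is invariant under affine changes of variables, so we may assume $x^*=0$, $f(0)=0$ and $A^2=I$. Constants may depend on the run. Put $R_k=\max\{\|x_k\|,\|x_{k+1}\|\}$. By (H3) and compactness,

$$\|g_k\|\asymp\|x_k\|,\qquad 0<f_k\le C\|x_k\|^2,\qquad \|y_k-As_k\|\le CR_k^2\|s_k\| . \tag{8}$$

There is also $r_0>0$ such that

$$f_k-f_{k+1}\ge c\|s_k\|^4\qquad\text{if }R_k\le r_0. \tag{9}$$

Indeed, the fourth difference of $f$ at five equally spaced points of the segment has modulus at least $c\|s_k\|^4$ by (H3), and at most $8(f_k-f_{k+1})$ by monotonicity.

Choose $r_1$ such that $\|\nabla^2f(x)-A\|\le0.1$ for $\|x\|\le2r_1$. After discarding finitely many iterations, we may assume $\|s_k\|\le r_1$ for all $k$.

*Step 1: a corrected potential.* Let $\kappa(x)=\|x\|^4/(1+\|x\|^4)$ and $\kappa_k=\kappa(x_k)$. Define

$$U_k=V_k-2(1-\kappa_k)\pi_k^TAg_k,\qquad \xi_k=\gamma_k^{-1/2}g_k+\gamma_k^{1/2}A(\pi_k-\pi_{k-1}).$$

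Lemma 2.2(d) gives $U_k\ge\max\{1,\kappa_kV_k\}$. From Lemma 2.2(a) and $A^2=I$ we obtain

$$U_{k+1}=U_k+e_k-\kappa_{k+1}D_{k+1}-(1-\kappa_{k+1})\|\xi_{k+1}\|^2, \tag{10}$$

where

$$e_k=\frac{\|y_k-As_k\|^2+2s_k^TA(\kappa_{k+1}g_{k+1}-\kappa_kg_k)}{\tau_k}.$$

The derivative of $\kappa g$ is $O(\|x\|^4)$. Together with (8), this gives

$$e_k\le CR_k^4\|s_k\|\|\pi_k\|\le CR_k^4V_k^+ . \tag{11}$$

*Step 2: comparison of the potentials.* Put $\bar U_k=\max\{V_0,U_0,\dots,U_k\}$. We claim that

$$V_k^+\le C\,\bar U_kR_k^2/f_k . \tag{12}$$

Let $K=\max\{10,1+r_1^{-4}\}$, and call an index $i$ *good* if $V_i\le K\bar U_i$. The index $0$ is good.

Suppose that $i$ is not good. Then $\kappa_i<1/K$, so $\|x_i\|<r_1$. Also $2\pi_i^TAg_i\ge V_i-U_i\ge0.9V_i$. By Lemma 2.2(d), it follows that $s_i^TAg_i\ge0.9\|s_i\|\|g_i\|$. Since $\|y_i-As_i\|\le0.1\|s_i\|$, we get

$$\|g_{i+1}\|\ge\|g_i\|+0.8\|s_i\|,\qquad V_i^+\le V_i\Big(1+1.2\frac{\|s_i\|}{\|g_i\|}\Big)\le V_i\frac{\|g_{i+1}\|^2}{\|g_i\|^2}. \tag{13}$$

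Let $j\le k$ be the last good index. By (3), (8) and Lemma 2.2(d), we have $V_j^+\le C\bar U_j(1+\|x_{j+1}\|/\|x_j\|)$. If $j=k$, this implies (12). If $j<k$, then (13) and $V_{i+1}\le V_i^+$ give

$$V_k^+\le C\bar U_k\Big(1+\frac{\|x_{j+1}\|}{\|x_j\|}\Big)\frac{\|x_{k+1}\|^2}{\|x_{j+1}\|^2}.$$

Both $\|x_j\|^2$ and $\|x_{j+1}\|^2$ are at least $cf_k$, so (12) follows. In particular, $M_k\le C\bar U_k/f_k$.

*Step 3: $U_k$ is bounded.* Let $\Phi$ be a sufficiently small power of $1/2$. Let $k',\dots,k''$ be the indices, if any, with $\Phi/2<f_k\le\Phi$. For these indices $\|x_k\|\ge c\Phi^{1/2}$. We can therefore choose an integer $J\asymp\log(1/\Phi)$ such that $J\ge J_0\log(2/\ell)$ for each $\ell=\min\{1,\|x_k\|\}$. For $k'\le k\le k''$, put

$$I_k=\{i:\max\{k',k-J+1\}\le i\le k\},\qquad \Delta_k=\sum_{i\in I_k}(f_i-f_{i+1}).$$

Then $\Delta_k\le\Phi$ and $\sum_k\Delta_k\le J\Phi$. We distinguish two cases.

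(i) Suppose that $R_k^4\le\Phi^{-1/6}\Delta_k$. Then $R_k^2\le\Phi^{5/12}$, and (11)–(12) give

$$e_k\le C\bar U_k\Phi^{-3/4}\Delta_k .$$

(ii) Suppose that $R_k^4>\Phi^{-1/6}\Delta_k$. With $\eta=\min\{1/p,1/24\}$, we then have

$$\|s_i\|\le C\Phi^\eta R_k\qquad\text{for }i\in I_k .$$

If $R_k\ge r_0/2$, this follows from Lemma 3.1. Otherwise these steps, whose total length is at most $CJ\Phi^{1/p}$, lie in the ball of radius $r_0$, and it follows from (9).

Since $J\Phi^\eta\to0$ as $\Phi\to0$, we have $\|x_i\|\asymp R_k$ and $\kappa_i\asymp R_k^4$ for $i\in I_k$. If $k<k'+J$, then (11) and Lemma 2.2(d) give

$$e_k\le C\Phi^\eta\kappa_kV_k\le C\Phi^\eta\bar U_k .$$

If $k\ge k'+J$, apply Lemma 3.3 with $\ell=\min\{1,\|x_k\|\}\asymp R_k$. By (3) and (11),

$$e_k\le C\Phi^\eta\sum_{i\in I_k}\kappa_iD_i+CM_k^{1/2}\Delta_k\le\frac1J\sum_{i\in I_k}\kappa_iD_i+C\bar U_k\Phi^{-1/2}\Delta_k .$$

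Now sum (10) from $k'$ to any $k\le k''$. The terms $\kappa_iD_i$ in the last bound have $k'<i\le k$, and each occurs at most $J$ times. The losses in (10) absorb them, and we obtain

$$U_{k+1}+\sum_{i=k'+1}^{k+1}(1-\kappa_i)\|\xi_i\|^2\le U_{k'}+CJ\Phi^\eta\,\bar U_k . \tag{14}$$

Hence $\bar U_{k''+1}\le\bar U_{k'}/(1-CJ\Phi^\eta)$. The numbers $J\Phi^\eta$ are summable over the powers $\Phi$ of $1/2$, so $\bar U_k$ is bounded. Summing (14) with $k=k''$ over $\Phi$ then shows that $\xi_k\to0$.

*Step 4: convergence and rate.* At a good index $j$, Lemmas 2.1 and 2.2(d) now give $\|g_j\|^2\le Cf_j$. At every other index the gradient norm increases, by (13). Theorem 3.4 therefore implies that there are infinitely many good indices.

Comparing any $k$ with the first good index $j\ge k$ gives $\|g_k\|^2\le\|g_j\|^2\le Cf_k$. Thus $x_k\to0$ and $f_k\asymp\|x_k\|^2$. By (12), $V_k^+$ is bounded, and by Lemma 2.2(c), so are $B_k$ and $B_k^{-1}$. The bound on $G_k$ gives $\tau_k\ge c\|s_k\|^2$. By (8), $s_k^TAs_k\ge c\|s_k\|^2$ for large $k$.

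Finally, Lemma 2.2(b) and $g_{k+1}^Ts_k=0$ give

$$(Ay_k)^T\xi_{k+1}=\gamma_{k+1}^{-1/2}\,g_{k+1}^TA(y_k-As_k)-\gamma_{k+1}^{1/2}.$$

Since $\|g_{k+1}\|^2/\gamma_{k+1}\le V_k^+\le C$, it follows that $\|g_{k+1}\|\le C\gamma_{k+1}^{1/2}=o(\|s_k\|)$. By (8), $\|x_{k+1}\|=o(\|x_k\|)$. □

## 5. Second order convergence

Let $\mathcal F$ be the set of $C^2$ functions on $\mathbb R^n$ that tend to $+\infty$ at infinity. It is complete for the metric $\min\{1,\|f-\tilde f\|_{C^2}\}$, where the norm is the supremum over $\mathbb R^n$ of the derivatives of order at most two. We write $z=(x_0,B_0)$ for the initial data.

A *well* of $f$ is a nonempty set $\{x\in\mathcal B:f(x)<\min_{\partial\mathcal B}f\}$, where $\mathcal B$ is a closed ball on which $\nabla^2f\succ0$. It contains exactly one stationary point, which is a nondegenerate local minimizer. The first lemma is Powell's argument [6].

**Lemma 5.1.** *Let $\sigma\in[0,1/2]$. A run with an iterate in a well converges to the minimizer in that well, or stops there.*

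**Proof.** By monotonicity, the path cannot leave the well. Suppose that the run is infinite. Strong convexity gives $s_k\to0$ and $\|y_k\|^2/\tau_k\le C$. Hence, by (2),

$$\operatorname{tr}B_k+\sum_{i<k}\frac{\|g_i\|^2}{\gamma_i}\le Ck,\qquad \det B_{k+1}\ge\frac{\det B_k}{2\alpha_k}.$$

If $\inf\|g_k\|>0$, the geometric means of the $\gamma_i$ and of the $\alpha_i$ are therefore bounded away from zero. This contradicts $\alpha_k\gamma_k=-g_k^Ts_k\to0$. So $f_k$ tends to the minimum of $f$ on $\mathcal B$, and the iterates converge. □

**Lemma 5.2.** *Let $\mathcal O\subset\mathcal F\times\mathbb R^n$ be open. The triples $(f,z,\sigma)$ for which every run has an iterate with $(f,x_k)\in\mathcal O$ form an open set.*

**Proof.** Take a convergent sequence of triples, each with a run that avoids $\mathcal O$. These runs lie in a common compact set, so we may pass to a diagonal subsequence along which the iterates converge.

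Suppose that the $k$th matrices converge to a positive definite matrix and that the limiting gradient is nonzero. The step lengths are then bounded below, as in Lemma 2.1. Both conditions of Step 3 pass to the limit, and so does (2). By induction we obtain a run of the limiting triple, which stops if a limiting gradient is zero. It avoids $\mathcal O$, because the complement of $\mathcal O$ is closed. □

**Lemma 5.3.** *Apply BFGS with exact line minimization to a quadratic with Hessian $A$, starting from gradient $w$ and matrix $B\succ0$. Suppose that $A\zeta=\lambda B\zeta$ with $\lambda<0$ and $\zeta^Tw\ne0$. Then within $n$ steps the method produces a descent direction $d$ with $d^TAd\le0$.*

**Proof.** As long as the curvatures are positive, the usual induction [21, Chapter 6] gives $s_i^TAs_j=0$ and $g_j^Ts_i=0$ for $i<j$. There can be at most $n$ such steps. It remains to exclude termination.

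Suppose that $g_m=0$, and let $E=\operatorname{span}\{s_0,\dots,s_{m-1}\}$. Then $A$ is positive definite on $E$. By (4), $H_{i+1}-H_i=\pi_iu_i^T+u_i\pi_i^T$ for some vector $u_i$. Thus $H_0g_j\in E$ for all $j\le m$, and $H_0As_j=H_0(g_{j+1}-g_j)\in E$.

So $E$ is invariant under $H_0A$, which is self-adjoint for the inner product defined by $B$. Hence $E$ is spanned by eigenvectors with positive eigenvalues, and these are $B$-orthogonal to $\zeta$. Since $H_0w\in E$, we get $\zeta^Tw=0$, a contradiction. □

Fix a Borel probability measure $\mu$ on the initial data such that $\mu\{x_0=x\}=0$ for every $x$. An example is a Gaussian $x_0$ with $B_0=I$.

Let $Z_0$ be a compact set of initial data. By the density and stability of Morse functions, every nonempty open subset of $\mathcal F$ contains a nonempty open set $\mathcal N$ with the following properties.

- The level sets $\{f\le f(x_0)\}$, for $f\in\mathcal N$ and $z\in Z_0$, lie in the interior of one closed ball $\Omega$.
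- The stationary points of $f\in\mathcal N$ in $\Omega$ are interior and nondegenerate, have distinct values, and depend continuously on $f$.

Let $c_1(f)>\dots>c_m(f)$ be the values at those stationary points whose Hessian is indefinite, the *saddles*. Let $\mathcal D$ consist of the $f\in\mathcal N$ that are polynomial on $\Omega$ and satisfy the derivative conditions of (H3) at every saddle.

The set $\mathcal D$ is dense in $\mathcal N$. To see this, first smooth $f$. Near each saddle $x^*$, use a cutoff to replace $f$ by its second order Taylor polynomial minus $\|x-x^*\|^4$. The change tends to zero in $C^2$ with the cutoff radius. Then approximate in $C^4$, on a neighborhood of $\Omega$, by a polynomial with the same fourth order jets at the saddles, and glue outside $\Omega$.

Put $S_0(f)=Z_0$. For $j\ge1$, let $S_j(f)$ be the set of $z\in Z_0$ from which every run enters a well or reaches a value below $c_j(f)$. By Lemma 5.2 and Fatou's lemma, $\mu(S_j(f))$ is lower semicontinuous in $f$.

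**Lemma 5.4.** *Let $f\in\mathcal D$.*

*(a) If $z\in Z_0$ and $g(x_0)\ne0$, there are finitely many runs from $z$. Each enters a well, stops at a saddle, or converges to a saddle.*

*(b) For $1\le j\le m$ and $\varepsilon>0$, there is $\tilde f\in\mathcal D$ with $\mu(S_j(\tilde f))>\mu(S_{j-1}(f))-\varepsilon$.*

**Proof.** (a) By Theorem 3.4, a run ends at or accumulates at a stationary point. By monotonicity, this point is not a local maximizer. If it is a minimizer, the run enters a well. If it is a saddle and the run is infinite, Theorem 4.1 applies.

By analyticity, each iteration admits finitely many step lengths. Along every infinite run, the step length is eventually unique. Indeed, $f$ is strictly convex on the search line within a fixed ball around the limit, either because the run is in a well or because $s_k^TAs_k\ge c\|s_k\|^2$. König's lemma now shows that there are finitely many runs.

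(b) Translate so that the $j$th saddle is $0$ and $f(0)=0$, and put $A=\nabla^2f(0)$. By (H3), along a direction $e$ with $e^TAe\le0$, the origin is a strict local maximizer of $f$. Consequently, a segment of a run can reach $0$ only in a direction of positive curvature, and the run then stops there.

Let $\chi$ be a smooth function that equals $1$ for $\|x\|\le1/2$ and vanishes for $\|x\|\ge1$. For $t,r\in(0,1)$ and a unit vector $v$, define

$$f'(x)=f(x)+t\,r\,\chi(x/r)\,v^Tx .$$

Then $\|f'-f\|_{C^2}\le Ct$. Choose $v$ uniformly on the sphere and, independently, $r=2^{-i}$ with $i$ uniform in $\{T+1,\dots,2T\}$. We claim that, for every $z\in S_{j-1}(f)$ with $g(x_0)\ne0$,

$$\lim_{t\to0}\ \liminf_{T\to\infty}\ \Pr\{z\in S_j(f')\}=1. \tag{15}$$

By (a), each of the finitely many runs of $f$ from $z$ is of one of two kinds. A run of the first kind enters a well or reaches a negative value, and its path stays away from $0$. For small $t$ and $r$, it is also a run of $f'$ and still meets the requirement in the definition of $S_j(f')$. A run of the second kind stops at $0$ or converges to $0$.

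Every run of $f'$ agrees with a run of $f$ until it enters the ball $\|x\|<r$. It therefore suffices to examine the runs of $f'$ that enter this ball while following one fixed run of the second kind.

Say that this run *skips* $r$ if, for some $k$,

$$f_k\ge(r/t)^2\qquad\text{and}\qquad f_{k+1}\le(t^2r)^2 .$$

A run that stops at $0$ skips all small $r$. For an infinite run, Theorem 4.1 gives $f_{k+1}/f_k\to0$. Hence only $o(T)$ of the values $f_k$ exceed $t^42^{-4T}$, and each of them prevents skipping for a number of $i$ bounded in terms of $t$. So $r$ is skipped with probability tending to one as $T\to\infty$.

Now take any sequence $t\to0$, with skipped radii $r\le t^2$, and let $k$ be the corresponding index. Put $\varrho=tr$. The run first meets the ball at step $k$, with $\|x_{k+1}\|=o(\varrho)$ and $\varrho=o(\|s_k\|)$. By Theorem 4.1, or trivially for a finite run, we can pass to a subsequence along which

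$$s_k/\|s_k\|\to e,\qquad e^TAe>0,\qquad B_{k+1}\to B\succ0 .$$

Pass to a further subsequence along which the vectors $v$ converge, and denote the limit by $v$ also. Uniformly in $C^2$ on bounded sets,

$$\varrho^{-2}f'(\varrho u)\to Q(u)=\tfrac12u^TAu+v^Tu .$$

For small $t$, the function $f'$ is strictly convex on the search line within a fixed ball around $0$. A step of $f'$ that enters the ball $\|x\|<r$ therefore ends at the minimizer on this chord. In the variable $u$, its endpoint tends to the minimizer of $Q$ on $\mathbb Re$, where the gradient is

$$w=v-\frac{v^Te}{e^TAe}\,Ae .$$

The vectors $s_k$ and $y_k$ change by $O(\varrho)=o(\|s_k\|)$, while $\tau_k\ge c\|s_k\|^2$. So the updated matrix still tends to $B$.

Choose $\zeta\ne0$ with $A\zeta=\lambda B\zeta$ and $\lambda<0$. Since $\zeta^TA\zeta<0<e^TAe$, the vectors $\zeta$ and $e$ are not parallel. Thus $\zeta^Tw=0$ only for $v$ in one hyperplane.

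For $v$ outside this hyperplane, Lemma 5.3 shows that the limiting run on $Q$ reaches a descent direction of nonpositive curvature. The earlier steps have positive curvature, so the rescaled runs of $f'$ converge to them. Along the last direction, the slope of $Q$ stays below a negative constant. The corresponding step for $f'$ therefore cannot end before passing below the critical value of $Q$ minus one, once $t$ is small. Since $\varrho^{-2}c_j(f')$ tends to that critical value, the run reaches a value below $c_j(f')$.

Along each such subsequence of $(t,r)$, the unsuccessful vectors $v$ thus lie in shrinking neighborhoods of a hyperplane, so their measure tends to zero. This proves (15).

By Fubini's theorem and two applications of Fatou's lemma, some $f'\in\mathcal N$ satisfies $\mu(S_j(f'))>\mu(S_{j-1}(f))-\varepsilon$. Lower semicontinuity allows us to replace $f'$ by a nearby $\tilde f\in\mathcal D$. □

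Let $S(f)$ be the set of all initial data from which every run with $\sigma=0$ enters a well. By Lemma 5.1, these runs converge to, or stop at, nondegenerate local minimizers.

**Theorem 5.5.** *Let $\mu$ be a Borel probability measure on the initial data with $\mu\{x_0=x\}=0$ for every $x$.*

*(a) For every $\varepsilon>0$, the set $\{f\in\mathcal F:\mu(S(f))>1-\varepsilon\}$ is open and dense in $\mathcal F$.*

*(b) There is a dense $G_\delta$ set $\mathcal G\subset\mathcal F$, depending on $\mu$, such that $S(f)$ is open and $\mu(S(f))=1$ for every $f\in\mathcal G$.*

*(c) For every $f\in\mathcal G$ and $\varepsilon>0$, there is $\sigma>0$ such that, on a set of initial data of measure greater than $1-\varepsilon$, every run with tolerance $\sigma$ converges to, or stops at, a nondegenerate local minimizer.*

**Proof.** The condition that $x$ lies in a well of $f$ is open in $(f,x)$. By Lemma 5.2 and Fatou's lemma, $S(f)$ is open and $\mu(S(f))$ is lower semicontinuous. This proves openness in (a).

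For density, choose $Z_0$ with $\mu(Z_0)>1-\varepsilon/2$, and choose $\mathcal N$ inside any prescribed nonempty open set. Apply Lemma 5.4(b) successively for $j=1,\dots,m$. This gives $f\in\mathcal D$ with $\mu(S_m(f))>1-\varepsilon$. A run that passes below every saddle value cannot stop at or converge to a saddle. By Lemma 5.4(a), $S_m(f)\subset S(f)$ up to a null set. This proves (a).

Part (b) follows from Baire's theorem.

For (c), let $S^\sigma(f)$ be defined like $S(f)$, with tolerance $\sigma$. These sets are open and increase as $\sigma$ decreases. By Lemma 5.2, their union over $\sigma>0$ contains $S(f)$. Their measures therefore tend to one, and Lemma 5.1 applies. □

**Remark 5.1.** The open dense sets in (a) contain a dense set of $C^\infty$ functions. Taking a Gaussian $x_0$ in (b) gives convergence from Lebesgue almost every starting point, for any fixed $B_0$.

**Remark 5.2.** Some restriction on $f$ is necessary, as an example adapted from [18] shows. In the plane, with $x=(a,b)$, let $f=\frac12(a^2+\psi(\|x\|)b^2)$. Here $\psi$ is smooth and nondecreasing, equals $-1$ near $0$, and equals $1$ on $[1,\infty)$. If $B_0=I$, $\|x_0\|>1$ and $|b_0|<|a_0|$, the first step ends at the saddle point $0$.

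## 6. Conclusions

With monotone exact line searches, the BFGS method needs neither convexity nor a hypothesis on its matrices to drive a subsequence of gradients to zero on an analytic function with a bounded level set. On a generic coercive $C^2$ function, it converges to a local minimizer from almost every start. The key estimate is Lemma 3.3. Sustained growth of the matrices would force many iterates to be almost critical on one affine subspace while having well separated function values, and analyticity forbids this.

Our arguments leave several questions open. We have not shown that the whole sequence converges for every coercive analytic function. The proof of Theorem 5.5 uses perturbations that are small in $C^2$, and it does not give genericity in $C^r$ for $r>2$. Finally, trust region steps such as those of [1] do not satisfy $g_{k+1}^Ts_k=0$, on which Lemma 2.2 rests.
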